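\documentclass{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\credal}{\mathcal{P}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\uexpe}{\overline{\expe}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\crefname{cor}{corollary}{corollaries}
\Crefname{cor}{Corollary}{Corollaries}

\title[Maximin budgeted decisions under curved credal sets]{Inapproximability of the maximin budgeted decision rule under curved credal sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A budgeted decision rule returns at most $k$ acts when uncertainty is described by a credal set. The maximin rule of Nakharutai, Destercke and Troffaes chooses these acts so as to minimise a worst-case regret. Its known hardness takes no account of the shape of the credal set, and one may hope that a round credal set makes the rule easy to approximate: under an ellipsoid, the regret is a Euclidean distance plus a difference of means. We prove lower bounds for such sets. Fix any credal set on $m\ge7$ states whose boundary has a positively curved, efficiently computable piece, such as a chi-squared or Kullback--Leibler ball. With the acts and $k$ as input, it is NP-hard to approximate the least maximin regret within any constant factor below $\lfloor(m+1)/4\rfloor$, even if any fixed multiple of $k$ acts may be returned. For $n$ acts and Euclidean balls on at most $\log^*n$ states, polynomial algorithms must lose a factor of order $\log^*n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. This last bound matches, up to a constant factor, the known algorithms for arbitrary credal sets.
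\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a decision maker faces $n$ acts, whose rewards depend on which of $m$ states occurs, and can afford to examine only $k$ of them. Suppose also that the probability distribution of the state is only known to lie in a convex set, called a credal set. Many acts may then be incomparable, and a rule is needed to draw up the shortlist.

Nakharutai, Destercke and Troffaes~\cite{NDT} study two such \emph{budgeted} rules, both based on regret. Their minimax rule can be computed in polynomial time. Their maximin rule agrees better with maximality in experiments, and is the one they recommend when it is affordable. They explain its cost by identifying the main step of their algorithm with the dominating set problem in a directed graph. That argument leaves room for two improvements: one could accept an approximately optimal shortlist, and one could exploit the shape of the credal set.

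For unrestricted credal sets, approximation is well understood. The maximin rule is an asymmetric $k$-center problem, which can be approximated within $O(\log^*n)$~\cite{PV} and even $O(\log^*k)$~\cite{Archer}, where $\log^*$ is the iterated logarithm. The order $\log^*n$ is best possible under a standard complexity assumption~\cite{CGH}. The hard instances, however, are path lengths in layered graphs, whereas the credal sets that come from data are often confidence ellipsoids, likelihood regions or divergence balls~\cite{BenTal}. These look far more benign. Under an ellipsoid, the regret is a Euclidean distance corrected by a difference of means. When the means agree, a factor $2$ is easy to reach in every dimension~\cite{Gonzalez}. Moreover, Euclidean geodesics do not branch, so the layered instances cannot simply be copied.

We show that no constant factor can be guaranteed for this class of models. Fix any credal set on $m\ge7$ states whose boundary has a positively curved piece that can be computed efficiently. When $k$ is part of the input, every approximation factor below $\lfloor(m+1)/4\rfloor$ is NP-hard, even if the budget may be exceeded by any constant factor (\cref{thm:fixed}). So the loss grows at least linearly with the number of states, and this holds for each such credal set separately. For Euclidean balls, $\log^*n$ states are already enough to force a loss of order $\log^*n$, under the assumption used in~\cite{CGH} (\cref{thm:logstar}). In that range, knowing that the credal set is a ball improves the general guarantee by at most a constant factor.

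\Cref{sec:prelim} recalls the maximin criterion and defines curved credal sets. \Cref{sec:cover} builds hard covering problems in which each element is described by four numbers. \Cref{sec:maximin} stacks several of these problems, at different scales, on the boundary of the credal set, and proves the lower bounds. \Cref{sec:conclusion} discusses related work and the limits of the results.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $\Omega$ be a set of $m$ states and $\mathbb{P}$ the set of probability mass functions on it. A \emph{gamble} is a function $f\colon\Omega\to\R$, and an \emph{act} is a gamble that the decision maker may choose. Acts given to an algorithm have rational values. A \emph{credal set} $\credal$ is a non-empty closed convex subset of $\mathbb{P}$, with upper expectation $\uexpe(f)\coloneqq\max_{p\in\credal}\expe_p(f)$. The \emph{regret} of holding $a$ instead of $a'$ is $\uexpe(a'-a)$. It satisfies
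\begin{equation}\label{eq:triangle}
\uexpe(a''-a)\le\uexpe(a''-a')+\uexpe(a'-a).
\end{equation}

For a set $A$ of $n$ acts and $\emptyset\ne S\subseteq A$, the maximin criterion of~\cite{NDT} and its optimal value are
\begin{equation}
MmL(S,A)\coloneqq\max_{a'\in A\setminus S}\min_{a\in S}\uexpe(a'-a),
\qquad
MmL^+_k(A)\coloneqq\min_{\substack{\emptyset\ne S\subseteq A\\|S|\le k}}MmL(S,A).
\end{equation}
These values can be negative, so we measure approximation against the positive part of the optimum.

\begin{definition}
Let $\rho\ge1$ and let $\kappa$ be a positive integer. A \emph{$(\rho,\kappa)$-approximation} is an algorithm that, given $A$ and $k$, returns a non-empty $S\subseteq A$ with
\[
|S|\le\kappa k\qquad\text{and}\qquad MmL(S,A)\le\rho\max\{MmL_k^+(A),0\}.
\]
\end{definition}

By \cref{eq:triangle}, the positive part of the regret obeys the directed triangle inequality. Given the table of regrets, the algorithms of~\cite{Archer} therefore yield a polynomial $(O(\log^*k),1)$-approximation for any credal set.

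We now define the credal sets to which our lower bound applies. The condition concerns only one piece of the boundary, which may be arbitrarily small.

\begin{definition}\label{def:curved}
A credal set $\credal$ is \emph{curved} if there are a relatively open convex subset $O$ of the hyperplane $\{p\colon\sum_\omega p(\omega)=1\}$ and a twice continuously differentiable $F\colon O\to\R$ such that:
\begin{enumerate}
\item $\credal\cap O=\{p\in O\colon F(p)\le0\}$;
\item $F$ takes both positive and negative values, and its Hessian is positive definite;
\item $F$ and its gradient can be evaluated at rational points within $2^{-b}$, in time polynomial in $b$ and in the length of the point.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:divergence}
Let $p_0\in\mathbb{P}$ be rational and strictly positive. Consider the set of $p\in\mathbb{P}$ on which one of
\[
\sum_\omega\frac{(p(\omega)-p_0(\omega))^2}{p_0(\omega)},\qquad
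\sum_\omega p(\omega)\ln\frac{p(\omega)}{p_0(\omega)},\qquad
\sum_\omega p_0(\omega)\ln\frac{p_0(\omega)}{p(\omega)}
\]
is at most a given positive rational number. These are the chi-squared balls, the Kullback--Leibler balls and the multinomial likelihood regions. Each is curved unless it is all of $\mathbb{P}$: take for $O$ the relative interior of $\mathbb{P}$.
\end{example}

\begin{example}\label{ex:ball}
Let $p_0$ be uniform, write $\|\cdot\|$ for the Euclidean norm, and put
\[
\ball_m\coloneqq\{p\in\mathbb{P}\colon\|p-p_0\|\le1/m\}.
\]
With $\mu(a)\coloneqq\expe_{p_0}(a)$ and $x(a)\coloneqq(a-\mu(a))/m\in\R^m$, the regret under $\ball_m$ is
\begin{equation}\label{eq:ball}
\uexpe(a'-a)=\|x(a')-x(a)\|+\mu(a')-\mu(a).
\end{equation}
If all means are equal, the maximin rule is thus a Euclidean $k$-center problem.

Even with unequal means, \cref{eq:ball} is restrictive. Suppose that every step of the two chains $a,b,c$ and $a,b',c$ has regret $1$, and that $\uexpe(c-a)=2$. Then $x(b)$ and $x(b')$ both lie on the segment from $x(a)$ to $x(c)$, say in this order. Hence $\uexpe(b'-a)=\uexpe(b'-b)+\uexpe(b-a)$, which forces $\uexpe(b'-b)=0$. So the path lengths of a layered graph with two such routes cannot be reproduced exactly.
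\end{example}

\section{Covering problems with four parameters}\label{sec:cover}

\subsection{Definition}

A \emph{hypergraph} $H=(V,E)$ consists of a non-empty finite set $V$ and a finite family $E$ of non-empty subsets of $V$, called edges. Edges may be repeated. A \emph{cover} is a set of vertices that meets every edge, and an \emph{independent set} is one that contains no edge. We write $\tau(H)$ for the least size of a cover and $\alpha(H)$ for the largest size of an independent set. Removing one vertex from each edge inside a set makes it independent, so
\begin{equation}\label{eq:many}
\text{every $W\subseteq V$ contains at least $|W|-\alpha(H)$ edges.}
\end{equation}

We start from the following result of Dinur, Guruswami, Khot and Regev~\cite{DGKR}. Size estimates for this gap problem, sharper than those we need, are given by Chuzhoy et al.~\cite{CGH}.

\begin{theorem}[\cite{DGKR,CGH}]\label{thm:source}
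There is an integer $c$ with the following property. Let $d\ge2$ be an integer and $K_0\coloneqq2^{2^{d^c}}$. From a 3-CNF formula $\varphi$ of length $N\ge2$, one can construct in time $N^{K_0}$ a hypergraph $H=(V,E)$ with $|E|\le K_0|V|$ and with edges of size at most $K_0$, such that $\tau(H)\le|V|/d$ if $\varphi$ is satisfiable, and $\alpha(H)\le|V|/d$ otherwise.
\end{theorem}

Vertices will become probability mass functions, and edges will become gambles. Incidence must therefore be expressed by an inner product in few dimensions.

\begin{definition}
Let $\Lambda\ge2$ be an integer. A \emph{$\Lambda$-representation} of $H$ assigns $\xi_v\in\mathbb{Q}^4$ and $\zeta_v\in\mathbb{Q}$ to each vertex, and $\eta_e\in\mathbb{Q}^4$ to each edge, so that $\Gamma(v,e)\coloneqq\xi_v\cdot\eta_e+\zeta_v$ satisfies
\[
0\le\Gamma(v,e)\le1/\Lambda\quad\text{if }v\in e,\qquad\quad\Gamma(v,e)\ge\Lambda\quad\text{if }v\notin e.
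\]
\end{definition}

\subsection{Lifting a hypergraph}

We will replace a hypergraph of bounded degree by a larger one that has a representation and retains the gap of \cref{thm:source}. The construction uses expanders.

For a finite set $\Sigma$, call a function on $\Sigma^2$ \emph{simple} if it is a convex combination of products $f(x)g(y)$ with $f,g\colon\Sigma\to[0,1]$. A product of simple functions is simple. Call $G\subseteq\Sigma^2$ \emph{$D$-regular} if each row and each column contains exactly $D$ of its elements. Call it \emph{$\lambda$-mixing} if the averages of any simple function over $G$ and over $\Sigma^2$ differ by at most $\lambda$.

\begin{lemma}\label{lem:expanders}
For $0<\lambda<1$ there is an integer $D=O(\lambda^{-2})$ such that, for every $\nu\ge1$, one can construct in time polynomial in $\nu$ and $D$ a set $\Sigma$ and $\nu+1$ pairwise disjoint subsets of $\Sigma^2$ that are $D$-regular and $\lambda$-mixing.
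\end{lemma}

\begin{proof}
The Ramanujan graphs of~\cite{LPS}, or their bipartite double covers, provide a $D$-regular $G\subseteq\Sigma^2$ with second singular value at most $2\sqrt{D-1}\le\lambda D$. We can take $|\Sigma|$ to be at least $2\nu D^2$ and polynomial in $\nu D$. The singular value bound shows that $G$ is $\lambda$-mixing.

We obtain the required sets one at a time, by permuting the columns of $G$. Let $U$ be the union of the at most $\nu$ sets already chosen. Forbid sending column $y$ to column $y'$ if $(x,y)\in G$ and $(x,y')\in U$ for some $x$. Each $y$, and each $y'$, occurs in at most $\nu D^2\le|\Sigma|/2$ forbidden pairs. By Hall's theorem some permutation avoids them all, and a matching algorithm finds it.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $H=(V,E)$ have all degrees and edge sizes at most $\Delta$, where $\Delta\ge2$, and let $0<\gamma<1$. One can construct a hypergraph $H'=(V',E')$ with a $\Lambda$-representation such that
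\[
\frac{\tau(H')}{|V'|}\le\frac{\tau(H)}{|V|},\qquad
\frac{\alpha(H')}{|V'|}\le\frac{\alpha(H)}{|V|}+\gamma,\qquad
|E'|\le K'|V'|.
\]
Here $K'=2^{(\Delta/\gamma)^{O(1)}}$, and the construction takes time $(|V|\Lambda)^{K'}$.
\end{lemma}

\begin{proof}
Put
\[
r\coloneqq\Delta^2,\qquad q\coloneqq\lceil(2\Delta/\gamma)^2\rceil,\qquad
\lambda\coloneqq\frac{\gamma}{2\bigl(3^q+r(1+\Delta)\bigr)}.
\]
Greedily choose a colouring $j\colon V\to\{1,\dots,r\}$ in which the vertices of each edge have distinct colours. If $e$ is an edge or a singleton, let $e(i)$ be its vertex of colour $i$, or a new symbol $*$ if it has none. Take disjoint sets $G_v\subseteq\Sigma^2$, for $v\in V\cup\{*\}$, from \cref{lem:expanders}, and identify $\Sigma$ with $\{0,\dots,s-1\}$.

\emph{Construction.}
For $(x,y)\in\Sigma^r\times\Sigma^r$, the \emph{view} of a vertex of colour $i$ is
\[
(x_1,\dots,x_i;\ y_i,\dots,y_r).
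\]
A vertex of $H'$ is a vertex $v$ of $H$ together with a view of $v$ in which $(x_{j(v)},y_{j(v)})\in G_v$. For every $e\in E$ and every $(x,y)$ with $(x_i,y_i)\in G_{e(i)}$ for all $i$, there is an edge $(e;x,y)$ of $H'$. It consists of the vertices of $e$, each with its view of $(x,y)$.

Every $v\in V$ has $Ds^r$ lifts, and the lifts of a cover form a cover. This proves the first inequality. Since $|E|\le\Delta|V|$, we also have $|E'|=|E|(Ds)^r\le\Delta D^{r-1}|V'|$, which proves the third.

\emph{Representation.}
A lift of $v$ belongs to $(e;x,y)$ if and only if its view agrees with $(x,y)$. Indeed, agreement puts $(x_{j(v)},y_{j(v)})$ in both $G_v$ and $G_{e(j(v))}$, so $v\in e$ by disjointness.

Let $Q\coloneqq3\Lambda s$. For an edge $e'=(e;x,y)$, put
\[
X\coloneqq\sum_{l=1}^r x_lQ^{-l},\qquad Y\coloneqq\sum_{l=1}^r y_lQ^{l-r-1}.
\]
For a vertex $v'$ of colour $i$, define $X_{v'}$ and $Y_{v'}$ by the same sums, restricted to the coordinates in its view. Set
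\[
\Gamma(v',e')\coloneqq4\Lambda\Bigl(\bigl(Q^{i}(X-X_{v'})\bigr)^2+\bigl(Q^{r+1-i}(Y-Y_{v'})\bigr)^2\Bigr).
\]
If the view agrees with $(x,y)$, both quantities being squared lie in $[0,s/Q]$, so $\Gamma\le8/(9\Lambda)$. If it does not, one of them has absolute value at least $1-s/Q\ge1/2$, so $\Gamma\ge\Lambda$. For fixed $v'$, the value $\Gamma(v',e')$ is an affine function of $\eta_{e'}\coloneqq(X,X^2,Y,Y^2)$. We thus have a $\Lambda$-representation. All of this takes time polynomial in $\Delta(|V|D)^r\log\Lambda$, which is within the stated bound.

\emph{Independent sets.}
We remove the restrictions $(x_i,y_i)\in G_{e(i)}$ one colour at a time. For $0\le i\le r$, and $e$ an edge or a singleton, let $\pi_e^i$ be the following distribution of $(x,y)$. The pairs $(x_l,y_l)$ are independent, uniform on $\Sigma^2$ for $l\le i$, and uniform on $G_{e(l)}$ for $l>i$. Consider families $f=(f_v)_{v\in V}$ of functions $f_v\colon\Sigma^r\times\Sigma^r\to[0,1]$, where $f_v$ depends only on the view of $v$. Define
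\[
\Psi_i(f)\coloneqq\sum_{v\in V}\int f_v\,d\pi^i_{\{v\}}-\sum_{e\in E}\int\prod_{v\in e}f_v\,d\pi^i_e,
\qquad\Psi_i^*\coloneqq\max_f\Psi_i(f).
\]
The indicator of a largest independent set of $H'$ gives $\Psi_0^*\ge|V|\alpha(H')/|V'|$. At the other end, all $\pi_e^r$ are the uniform distribution. The expression $\sum_vt_v-\sum_e\prod_{v\in e}t_v$ is multilinear, so its maximum over $[0,1]^V$ is attained on $\{0,1\}^V$, and is at most $\alpha(H)$ by \cref{eq:many}. Hence $\Psi_r^*\le\alpha(H)$.

It remains to compare $\Psi^*_{i-1}$ with $\Psi_i^*$. Let $f$ maximise $\Psi_{i-1}$, and let $v$ have colour $i$. For every possible view of $v$, including those with $(x_i,y_i)\notin G_v$, define
\[
\phi_v\coloneqq\sum_{e\ni v}\operatorname{avg}\prod_{u\in e\setminus\{v\}}f_u.
\]
The average is over the coordinates that $v$ does not see. These are drawn independently: $y_l$ is uniform on $\Sigma$ for $l<i$, and $x_l$ is uniform subject to $(x_l,y_l)\in G_{e(l)}$ for $l>i$. By regularity, the view of $v$ has the same distribution under $\pi^{i'}_e$ as under $\pi^{i'}_{\{v\}}$ whenever $v\in e$. Therefore, for both $i'=i-1$ and $i'=i$, the terms of $\Psi_{i'}(f)$ that involve $f_v$ add up to
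\[
\int f_v\,(1-\phi_v)\,d\pi^{i'}_{\{v\}}.
\]
No edge has two vertices of colour $i$. We may thus assume, for all such $v$ at once, that $f_v$ is the indicator of $\phi_v<1$. The integrand is then $\chi(\phi_v/\Delta)$, where $\chi(t)\coloneqq\max\{1-\Delta t,0\}$.

A vertex whose colour is not $i$ sees only one of $x_i$ and $y_i$. So, once the rest of the view is fixed, $\phi_v/\Delta$ is a simple function of $(x_i,y_i)$, and so are its powers. Since $\chi$ is $\Delta$-Lipschitz, its Bernstein polynomial
\[
\sum_{l=0}^q\chi(l/q)\binom ql t^l(1-t)^{q-l}
\]
is within $\Delta/(2\sqrt q)$ of $\chi$ on $[0,1]$. The absolute values of the coefficients of this polynomial sum to at most $3^q$. By mixing, the integral of $\chi(\phi_v/\Delta)$ changes by at most $\Delta/\sqrt q+3^q\lambda$ when we pass from $i-1$ to $i$.

Each remaining term of $\Psi$ involves no vertex of colour $i$. Its integrand is simple in $(x_i,y_i)$, so it changes by at most $\lambda$. Summing over all $i$, and noting that each vertex has one colour, we obtain
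\[
\Psi_0^*-\Psi_r^*\le|V|\Bigl(\frac{\Delta}{\sqrt q}+3^q\lambda\Bigr)+r(|V|+|E|)\lambda\le\gamma|V|.
\]
This proves the second inequality.
\end{proof}

Combining this lemma with \cref{thm:source} gives the covering problems that we need.

\begin{cor}\label{cor:hard}
There is an integer $c'$ with the following property. Let $d,\Lambda\ge2$ be integers and $K(d)\coloneqq2^{2^{2^{d^{c'}}}}$. From a 3-CNF formula $\varphi$ of length $N\ge2$, one can construct in time $(N\Lambda)^{K(d)}$ a hypergraph $H=(V,E)$ with $|E|\le K(d)|V|$, together with a $\Lambda$-representation, such that $\tau(H)\le|V|/d$ if $\varphi$ is satisfiable, and $\alpha(H)\le|V|/d$ otherwise.
\end{cor}

\begin{proof}
Apply \cref{thm:source} with $3d$ in place of $d$, and put $\Delta\coloneqq3dK_0^2$. At most a fraction $1/(3d)$ of the vertices have degree above $\Delta$. Delete all edges through them. This does not increase $\tau$, and it increases $\alpha$ by at most the number of those vertices. Now apply \cref{lem:lift} with $\gamma=1/(3d)$.
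\end{proof}

\section{Maximin criterion under curved credal sets}\label{sec:maximin}

\subsection{Tangent gambles}

Curvature enters only through the next lemma. It provides gambles that have expectation zero at a prescribed boundary point and grow quadratically away from it.

\begin{lemma}\label{lem:tangent}
Let $\credal$ be curved and $m\ge3$. There are a constant $C$, a vector $g$ of $m-2$ gambles, and, for each $w\in[-1,1]^{m-2}$, a mass function $p_w\in\credal$ and a gamble $\ell_w$, such that
\begin{align}
\expe_{p_w}(g)&=w,\label{eq:t1}\\
\expe_p(\ell_w)&\ge\|\expe_p(g)-w\|^2&&\text{for all }p\in\credal,\label{eq:t2}\\
\expe_{p_{w'}}(\ell_w)&\le C\|w'-w\|&&\text{for all }w'\in[-1,1]^{m-2}.\label{eq:t3}
\end{align}
For rational $w$, the gambles $g$ and $\ell_w$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the length of $w$. For $\credal=\ball_m$, we can take $C=4m$, and the time is also polynomial in $m$.
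\end{lemma}

\begin{proof}
Every affine function of $p$ is the expectation of a gamble, so we may work with affine functions. Choose rational points $p^-,p^+\in O$ with $F(p^-)<0<F(p^+)$. Choose rational affine coordinates $(u,z)\in\R^{m-2}\times\R$ in which $p^-=(0,0)$ and $p^+=(0,1)$. After rescaling $u$, the box $R\coloneqq[-2,2]^{m-2}\times[0,1]$ lies in $O$, with $F>0$ on its top face and $F\le-c_0<0$ on its bottom face. Norms and gradients below refer to these coordinates. Define $g$ by $\expe_p(g)=u$.

By convexity, for each $w\in[-2,2]^{m-2}$ there is exactly one $z(w)\in(0,1)$ with $F(w,z(w))=0$, and
\begin{equation}\label{eq:slope}
|F(w,z)|\ge c_0|z-z(w)|\qquad\text{for }0\le z\le1.
\end{equation}
As $F$ is Lipschitz on $R$, so is $z(\cdot)$. Put $p_w\coloneqq(w,z(w))$, which gives \cref{eq:t1}, and put
\[
T_w(p)\coloneqq\nabla F(p_w)\cdot(p_w-p).
\]
The Hessian is uniformly positive definite on $R$. Hence there is a $c_1>0$ such that, for $p\in\credal\cap R$,
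\[
0\ge F(p)\ge-T_w(p)+c_1\|p-p_w\|^2.
\]
For $w\in[-1,1]^{m-2}$, the points $p_w$ form a compact subset of the interior of $R$. So there is a $\theta\in(0,1)$ such that $p'\coloneqq p_w+\theta(p-p_w)$ lies in $\credal\cap R$ for all such $w$ and all $p\in\credal$. Then
\[
T_w(p)=T_w(p')/\theta\ge c_1\theta\|p-p_w\|^2.
\]
Define $\ell_w$ by $\expe_p(\ell_w)=\lceil1/(c_1\theta)\rceil T_w(p)$. This gives \cref{eq:t2}. \Cref{eq:t3} holds because $\nabla F$ is bounded on $R$ and $p_w$ is Lipschitz in $w$. By \cref{eq:slope}, bisection with approximate values of $F$ finds $z(w)$ to any required accuracy. Since $\nabla F$ is Lipschitz on $R$, this also computes $\ell_w$.

For $\ball_m$, a scaled orthonormal basis gives coordinates in which the credal set is $\|u\|^2+z^2\le m^2$. Take $p_w\coloneqq(w,\sqrt{m^2-\|w\|^2})$ and $\expe_p(\ell_w)\coloneqq2(m^2-p\cdot p_w)$. The latter is at least $\|p-p_w\|^2$, with equality on the boundary. Finally, $\|p_{w'}-p_w\|$ is at most both $2m$ and $2\|w'-w\|$, so $C=4m$ will do.
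\end{proof}

\subsection{Construction of the acts}\label{sec:construction}

Fix a curved credal set, positive integers $h$ and $\kappa$ with $4h+3\le m$, and an integer $\Lambda\ge2h+2$. Write $\eps\coloneqq1/\Lambda$, and define
\begin{equation}\label{eq:params}
d_1\coloneqq8\kappa,\qquad K_t\coloneqq K(d_t),\qquad d_{t+1}\coloneqq2K_td_t\qquad(1\le t\le h).
\end{equation}
Given a formula $\varphi$, let $H_t=(V_t,E_t)$ be the hypergraph of \cref{cor:hard} for the parameters $d_t$ and $\Lambda$. We use the same letters $\xi,\zeta,\eta,\Gamma$ for all $h$ representations.

For $0\le t\le h$, define the \emph{layer}
\[
L_t\coloneqq E_1\times\dots\times E_t\times V_{t+1}\times\dots\times V_h.
\]
Call $x\in L_{t-1}$ a \emph{parent} of $y\in L_t$ if they agree outside position $t$, and the vertex of $x$ in that position belongs to the edge of $y$. The \emph{box} of $x=(e_1,\dots,e_t,v_{t+1},\dots,v_h)$ is the non-empty set
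\[
[x]\coloneqq e_1\times\dots\times e_t\times\{v_{t+1}\}\times\dots\times\{v_h\}\subseteq L_0.
\]
Every element of $[x]$ is joined to $x$ by a chain of $t$ parent relations.

Split the first $4h+1$ components of $g$ into a single gamble $g^0$ and blocks $g^1,\dots,g^h$ of four gambles each. Split the coordinates of $w$ in the same way. Any further coordinates of $w$ will be zero. Let $B$ be the least integer that is at least $\Lambda$, $C$, and all norms $\|\xi_v\|$ and $\|\eta_e\|$. In particular $B\ge h$. For $i=h,h-1,\dots,1$, define scales and weights by
\begin{equation}\label{eq:scales}
\sigma_h\coloneqq\frac1B,\qquad M_i\coloneqq\frac{B^3}{\sigma_i^2},\qquad\sigma_{i-1}\coloneqq\frac1{B^5M_i}.
\end{equation}

For $x=(e_1,\dots,e_t,v_{t+1},\dots,v_h)$ and $i>t$, let $w_i(x)\in[-1,1]^{m-2}$ have block $l$ equal to $\sigma_l\xi_{v_l}$ for $i\le l\le h$, and all other coordinates zero. It depends only on $v_i,\dots,v_h$. Define the gamble
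\begin{equation}\label{eq:b}
b_x\coloneqq t+\sum_{i\le t}\sigma_i^{-1}\,\eta_{e_i}\cdot g^i+\sum_{i>t}\bigl(M_i\,\ell_{w_i(x)}-\zeta_{v_i}\bigr).
\end{equation}
The tangent term $M_i\ell_{w_i(x)}$ confines the adversary to a small cap of the credal set, on which block $i$ describes $v_i$. This cap is still large compared with $\sigma_{i-1}$, so it leaves room to describe $v_1,\dots,v_{i-1}$.

Finally, let $M$ be an integer with $M\ge\Lambda+2\max_{x,\omega}|b_x(\omega)|$, within a constant factor of this bound, and put $M_0\coloneqq B(4\kappa M)^2$. We use $4\kappa$ \emph{copies} of all the layers, and one \emph{root} for each element of $L_0$:
\begin{align}
a_{x,j}&\coloneqq b_x+jMg^0&&(x\in L_0\cup\dots\cup L_h,\ 1\le j\le4\kappa),\\
a^\circ_v&\coloneqq b_v-1+M_0\,\ell_{w_1(v)}&&(v\in L_0).
\end{align}

\subsection{Properties of the acts}

We first show that each step from one layer to the next costs a regret of about one.

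\begin{lemma}\label{lem:upper}
If $x$ is a parent of $y$, then $\uexpe(a_{y,j}-a_{x,j})\le1+2\eps$ for every $j$. If $v\in L_0$, then $\uexpe(a_{v,j}-a^\circ_v)\le1+2\eps$ for every $j$.
\end{lemma}

\begin{proof}
Suppose that $x$ and $y$ differ in position $t$, where they hold $v_t\in e_t$. Then $w_i(x)=w_i(y)$ for $i>t$, so \cref{eq:b} gives
\[
a_{y,j}-a_{x,j}=1+\Gamma(v_t,e_t)+\sigma_t^{-1}\eta_{e_t}\cdot(g^t-\sigma_t\xi_{v_t})-M_t\,\ell_{w_t(x)}.
\]
Take $p\in\credal$ and put $\delta\coloneqq\|\expe_p(g)-w_t(x)\|$. By \cref{eq:t2,eq:scales},
\[
\expe_p(a_{y,j}-a_{x,j})\le1+\eps+\frac{B\delta}{\sigma_t}-M_t\delta^2\le1+\eps+\frac{B^2}{4\sigma_t^2M_t}\le1+2\eps.
\]
For the second claim, put $\delta\coloneqq|\expe_p(g^0)|$. Coordinate $0$ of $w_1(v)$ is zero, so in the same way
\[
\expe_p(a_{v,j}-a^\circ_v)\le1+4\kappa M\delta-M_0\delta^2\le1+\frac1{4B}.\qedhere
\]
\end{proof}

Next, we show that these regrets do add up, and that there are no shortcuts to the last layer.

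\begin{lemma}\label{lem:lower}
Let $z\in L_h$ and $1\le j\le4\kappa$. Then $\uexpe(a_{z,j}-a)\ge h+1-\eps$ in each of the following cases:
\begin{enumerate}
\item $a$ is a root;
\item $a=a_{x,j}$ and $[x]\not\subseteq[z]$;
\item $a=a_{x,j'}$ and $j'\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=(e_1,\dots,e_h)$. Take any $v=(v_1,\dots,v_h)\in L_0$, and let $p\coloneqq p_{w_1(v)}$. By \cref{lem:tangent},
\[
\expe_p(g^0)=0,\qquad\expe_p(g^i)=\sigma_i\xi_{v_i},\qquad\expe_p(\ell_{w_1(v)})=0.
\]
For $i\ge2$, the vectors $w_1(v)$ and $w_i(v)$ differ only in blocks $1,\dots,i-1$, so their distance is at most $hB\sigma_{i-1}$. By \cref{eq:t3,eq:scales},
\[
\sum_{i=1}^hM_i\,\expe_p(\ell_{w_i(v)})\le\sum_{i=2}^hM_i\,ChB\,\sigma_{i-1}\le\frac h{B^2}\le\eps.
\]
Substituting in \cref{eq:b}, we find
\begin{equation}\label{eq:witness}
\expe_p(a_{z,j}-a_{v,j})\ge h+\sum_{i=1}^h\Gamma(v_i,e_i)-\eps.
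\end{equation}

Every $\Gamma(v_i,e_i)$ is non-negative, and $\expe_p(a_{v,j}-a^\circ_v)=1$. This proves case (1).

In case (2), choose $v\in[x]\setminus[z]$. Then one term of the sum in \cref{eq:witness} is at least $\Lambda$. Also $\uexpe(a_{x,j}-a_{v,j})\le h(1+2\eps)$, by \cref{lem:upper} and \cref{eq:triangle}. Hence
\[
\expe_p(a_{z,j}-a_{x,j})\ge\Lambda-(2h+1)\eps\ge h+1.
\]

In case (3), use instead $p=p_w$, where coordinate $0$ of $w$ is the sign of $j-j'$ and the other coordinates vanish. Then $\expe_p(a_{z,j}-a_{x,j'})\ge M+\expe_p(b_z-b_x)\ge\Lambda$.
\end{proof}

Replace each $a_{x,j}$ and each $a^\circ_v$ by a rational gamble that is within $\eps$ of it in every state. This changes each regret by at most $2\eps$. Let $A$ be the resulting set of acts, and put $k\coloneqq2|L_0|$.

\begin{lemma}\label{lem:gap}
If $\varphi$ is satisfiable, then $MmL_k^+(A)\le1+4\eps$. Otherwise, every non-empty $S\subseteq A$ with $|S|\le\kappa k$ has $MmL(S,A)\ge h+1-3\eps$.
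\end{lemma}

\begin{proof}
Suppose that $\varphi$ is satisfiable, and choose a cover of each $H_t$ with at most $|V_t|/d_t$ vertices. Select all roots. In every copy, and for $1\le t\le h$, select the elements of $L_{t-1}$ whose entry in position $t$ lies in the cover. Every element of $L_t$ then has a selected parent, and every element of $L_0$ has a selected root. By \cref{lem:upper}, the selection has maximin regret at most $1+4\eps$. By \cref{eq:params}, its size is at most
\[
|L_0|+4\kappa\sum_{t=1}^h\frac{K_1\cdots K_{t-1}}{d_t}\,|L_0|=|L_0|+\sum_{t=1}^h2^{-t}|L_0|\le k.
\]

Now suppose that $\varphi$ is not satisfiable, and let $|S|\le\kappa k=2\kappa|L_0|$. If an act of $S$ arises from several labels, fix one of them. Some copy $j$ holds at most $|L_0|/2$ acts of $S$. For each of these, with label $(x,j)$, mark one element of $[x]$. The set $U_1$ of unmarked elements has density at least $1/2$ in $L_0$.

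We claim that $U_1$ contains the box of some $z\in L_h$. Put $\beta_t\coloneqq4\kappa/d_t$, so that $\beta_1=1/2$ and $\beta_{t+1}=\beta_t/(2K_t)$. Suppose that $U_t\subseteq V_t\times\dots\times V_h$ has density at least $\beta_t$. For $y\in V_{t+1}\times\dots\times V_h$, consider the fibre $\{v\in V_t\colon(v,y)\in U_t\}$. By \cref{eq:many}, the average number of edges of $H_t$ inside a fibre is at least
\[
\Bigl(\beta_t-\frac1{d_t}\Bigr)|V_t|\ge\frac{\beta_t}2|V_t|\ge\beta_{t+1}|E_t|.
\]
In particular $E_t$ is non-empty, and for some $e_t\in E_t$ the set
\[
U_{t+1}\coloneqq\{y\colon e_t\times\{y\}\subseteq U_t\}
\]
has density at least $\beta_{t+1}$. After $h$ steps, $U_{h+1}$ is a non-empty subset of a one-point set. This says that $z\coloneqq(e_1,\dots,e_h)$ satisfies $[z]\subseteq U_1$, as claimed.

Since $[z]$ contains no marked element, every act of $S$ falls under one of the cases of \cref{lem:lower}. After rounding, the regret of holding any act of $S$ instead of $a_{z,j}$ is thus at least $h+1-3\eps$. As this is positive, the rounded $a_{z,j}$ is not in $S$, and the bound follows.
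\end{proof}

\subsection{Hardness of approximation}

We can now prove the two lower bounds. In the first, the credal set is fixed, and only $A$ and $k$ form the input.

\begin{theorem}\label{thm:fixed}
Fix a curved credal set on $m\ge7$ states, a positive integer $\kappa$, and a number $\rho$ with
\[
1\le\rho<\Bigl\lfloor\frac{m+1}4\Bigr\rfloor.
\]
Unless $\mathrm{P}=\mathrm{NP}$, the maximin criterion has no polynomial $(\rho,\kappa)$-approximation under this credal set.
\end{theorem}

\begin{proof}
Take $h\coloneqq\lfloor(m-3)/4\rfloor$, so that $\rho<h+1$. Choose $\Lambda\ge2h+2$ so large that $\rho(1+4\eps)<h+1-3\eps$. The numbers $d_t$ and $K_t$ are then constants, so the hypergraphs and the layers have size polynomial in the length of $\varphi$. The numbers in \cref{eq:scales} have $O(2^h\log B)$ bits. By \cref{lem:tangent}, we can compute $M$, and then the rounded acts, in polynomial time. By \cref{lem:gap}, a $(\rho,\kappa)$-approximation returns a set $S$ with
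\[
MmL(S,A)\le\rho(1+4\eps)<h+1-3\eps
\]
if $\varphi$ is satisfiable.

We can recognise this outcome without evaluating $\uexpe$. Fix a label for each act of $S$, and test whether there is a pair $(z,j)$ for which every act of $S$ falls under one of the cases of \cref{lem:lower}. Such a pair forces $MmL(S,A)\ge h+1-3\eps$, so there is none if $\varphi$ is satisfiable. If $\varphi$ is not satisfiable, the proof of \cref{lem:gap} provides one. The test therefore decides satisfiability in polynomial time.
\end{proof}

Letting the number of states grow slowly gives the optimal order in $n$.

\begin{theorem}\label{thm:logstar}
There is a constant $c_*>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no polynomial algorithm is a $(c_*\log^*n,1)$-approximation for all large $n$ under the credal sets $\ball_m$, where $m$ is part of the input. This remains true for inputs with $m\le\log^*n$.
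\end{theorem}

\begin{proof}
Take $\kappa=1$. By \cref{eq:params} and the form of $K(d)$, there is a constant $c_2\ge4$ with $\log^*d_{h+1}\le c_2h$ for all $h\ge1$. For a formula of large length $N$, put
\[
h\coloneqq\Bigl\lfloor\frac{\log^*N-3}{c_2}\Bigr\rfloor,\qquad m\coloneqq4h+3,\qquad\Lambda\coloneqq4h+4.
\]
Then $K_1+\dots+K_h\le d_{h+1}\le\log\log N$. By \cref{cor:hard} and the last part of \cref{lem:tangent}, the construction of \cref{sec:construction} for $\ball_m$ takes time $N^{O(\log\log N)}$.

Add $N$ distinct constant acts, each at least $h+1$ below every value of the acts already constructed. This leaves both parts of \cref{lem:gap} valid. Now $N\le n\le N^{O(\log\log N)}$, so $m\le\log^*n\le\log^*N+1$. With $c_*\coloneqq1/(2c_2)$ we have $c_*\log^*n\le h$ for large $N$, and the choice of $\Lambda$ gives $h(1+4\eps)<h+1-3\eps$. Run the supposed algorithm and apply the test from the proof of \cref{thm:fixed}, ignoring any added acts in its output. This decides the formula in time $N^{O(\log\log N)}$.
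\end{proof}

The case of $\ball_m$ also has a purely geometric reading.

\begin{cor}\label{cor:balls}
Fix $m\ge7$. Given finitely many balls in $\R^m$ and an integer $k$, consider the least $\delta\ge0$ for which one can choose at most $k$ of the balls, and add $\delta$ to their radii, so that each given ball lies inside one of the enlarged balls. It is NP-hard to approximate $\delta$ within any constant factor below $\lfloor(m+1)/4\rfloor$.
\end{cor}

\begin{proof}
Use the acts from the proof of \cref{thm:fixed} for $\ball_m$, and add a common constant to make all means positive. To the act $a$, associate the ball with centre $x(a)$ and radius $\mu(a)$. By \cref{eq:ball}, this ball, enlarged by $\delta$, contains the ball of $a'$ exactly when $\uexpe(a'-a)\le\delta$. Now apply \cref{lem:gap}.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

We have shown that the difficulty of the maximin rule, identified in~\cite{NDT}, survives three concessions made together: fixing a smooth statistical credal set, accepting a regret within a factor of nearly $m/4$ of the optimum, and multiplying the budget by a constant. For Euclidean balls with a growing number of states, the best polynomial guarantee has order $\log^*n$ under the assumption of \cref{thm:logstar}, just as for arbitrary credal sets. The minimax rule, in contrast, is computed exactly in polynomial time from the table of regrets~\cite{NDT}.

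The closest earlier result is that of Chuzhoy et al.~\cite{CGH}, which concerns unrestricted asymmetric distances. We take from it the plan of chaining covering problems with rapidly growing gaps. We arrange these problems as a product, because this lets each one occupy its own scale on the boundary of the credal set. The box in \cref{lem:gap} is then found by the classical averaging argument for complete partite subhypergraphs~\cite{Erdos}. For ellipsoids, the only earlier lower bounds we know of are those inherited from Euclidean $k$-center (see~\cite{FG}), and these cannot exceed $2$~\cite{Gonzalez}. Diakonikolas and Yannakakis~\cite{DY} connect asymmetric $k$-center with the choice of $k$ points that approximate a Pareto set, and obtain a constant factor for three objectives. After taking logarithms, their problem is the maximin criterion for $\credal=\mathbb{P}$. That credal set is a polytope, so it is not covered by our theorems.

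\Cref{lem:lift} also combines known ideas. Sets given by a prefix of one string and a suffix of another are rectangles of the kind used by Pach and Tardos~\cite{PT} in lower bounds for $\eps$-nets. Passing from a sparse pseudorandom set to a dense one by polynomial approximation comes from the dense model theorem~\cite{Gowers,RTTV}, and doing so one coordinate at a time is in the spirit of the densification of~\cite{CFZ}. Hardness within every constant factor was recently proved for the related problem of hitting lines by points~\cite{Lines}. Our reduction needs more than a large ratio: covers must be either very small or almost everything, and the number of edges must be linear. We have therefore given a direct proof.

The results have limits. The budget in our instances grows with the input, as it must, since exhaustive search is polynomial for fixed $k$. The instances are also very large, so they do not speak against the use of the maximin rule on small problems. We prove nothing for $m\le6$. Finally, we do not show that the linear bound of \cref{thm:fixed} is tight for fixed $m$. It would be interesting to know whether ellipsoidal credal sets admit any polynomial guarantee that depends on $m$ alone.

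\end{document}
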